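# Continuous-Treatment Mediation Analysis without Cross-World Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural direct and indirect effects are usually identified by assuming that the outcome under one treatment level is independent of the mediator under another. Work on continuous treatments has carried this cross-world assumption over from the binary case. We ask whether it is still needed when its single-world version holds at a continuum of doses, and we give necessary and sufficient conditions in terms of individual dose–response curves. If the outcome curves share a shape $b$ and the mediator curves share a shape $c$, the mediation formula is guaranteed exactly when $b$ is not a rational function of $c$. We determine sharp rates for the bias when there are finitely many doses or the outcome shape is only approximate. If instead the mediator and the outcome have no common cause at any single dose, no shape restriction is needed. The bias at doses $(a,a')$ is then at most $\sigma_M\sigma_Y(a-a')^2/\pi$, where $\sigma_M$ and $\sigma_Y$ measure effect heterogeneity, and the constant $1/\pi$ is optimal. In this case local and cumulative natural effects are point identified.

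## 1 Introduction

Mediation analysis divides the effect of a treatment into a part that passes through a mediator and a part that does not (Robins and Greenland, 1992; Pearl, 2001). The standard identification argument requires $Y^{(a,m)}\perp M^{(a')}\mid X$ for $a\ne a'$. This condition links two incompatible interventions, so no experiment can enforce it. Its single-world version takes $a=a'$ and expresses the ordinary absence of mediator–outcome confounding.

For a binary treatment, the gap between the two conditions is well understood. Robins and Richardson (2010) show that the single-world condition yields only bounds, which Miles et al. (2017) extend. Andrews and Didelez (2021) study *cross-world confounders*, which act on the mediator in one arm and on the outcome in the other, and note the lack of a sensitivity analysis for them. Point identification can be recovered by restricting individual treatment–mediator interactions (Robins and Greenland, 1992; Petersen et al., 2006). Recent work reformulates the estimands (Nabi and Benkeser, 2026) or bounds them under post-treatment confounding (Levis and Bonvini, 2026).

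For a continuous treatment, Xu et al. (2021) construct a multiply robust estimator of the natural effect surface. They assume cross-world exchangeability and regard its status as unchanged from the binary case. Singh et al. (2021) also assume it, as do Kawakami and Tian (2026) for their local and cumulative natural effects. With a continuous treatment, however, the single-world condition holds along the entire diagonal of the square of dose pairs. It is natural to ask what this forces off the diagonal. To our knowledge, this question has not been studied.

In this paper, we characterize when the diagonal determines the rest of the square, and we give two sharp bounds on the bias when it does not. The results allow heterogeneous treatment–mediator interactions and do not assume rank preservation.

Our arguments draw on several earlier ideas. The moment argument and differential-operator construction in Theorem 1 adapt the sharp Cramér–Wold theorem (Cuesta-Albertos et al., 2007) and the analysis of random coefficient models (Beran and Hall, 1992). The lower bound in Theorem 3 is in the spirit of Logan's (1975) work on functions with vanishing projections. The matching upper bound uses a classical identity from multipoint Padé approximation (Gonchar and López Lagomasino, 1978).

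Section 2 states the assumptions, Section 3 gives the identification criteria, and Section 4 bounds the bias. Section 5 contains examples, and Section 6 discusses limitations.

## 2 Mediation Analysis under Single-World Assumptions

Let $A$ be a treatment with compact support $\mathcal A\subset\mathbb R^{d_A}$, let $M\in[0,1]$ be a mediator, and let $Y$ be a real outcome. We write $M^{(t)}$ and $Y^{(t,m)}$ for the potential variables at dose $t$, and reserve $a,a'$ for the doses being compared.

Everything is conditional on baseline covariates $X=x$, which we suppress. The function classes and constants below may depend on $x$. The target is
$$\psi_0(a,a')=\mathbb E\big[Y^{(a,M^{(a')})}\big].$$
The natural direct effect is $\psi_0(a,a')-\psi_0(a',a')$, and the natural indirect effect is $\psi_0(a,a)-\psi_0(a,a')$.

**Assumption 1 (Single-World Assumptions).**

1. **Consistency.** $M=M^{(A)}$ and $Y=Y^{(A,M)}$.
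2. **Randomization.** $A$ is independent of the potential variables.
3. **Single-world exchangeability.** $Y^{(t,m)}\perp M^{(t)}$ for all $t$ and $m$.
4. **Positivity.** Each $M^{(t)}$ has a positive density $\alpha(t,\cdot)$ on $[0,1]$.

### 2.1 Individual Dose–Response Curves

A *curve class* is a separable Banach space of continuous functions on $\mathcal A$ that contains the constants and whose norm dominates the supremum norm. We require it to be either finite dimensional or an algebra with continuous pointwise multiplication. Examples are $\operatorname{span}\{1,\log t\}$ and $C^p(\mathcal A)$.

**Assumption 2 (Curve Classes).** For given curve classes $\mathcal B$ and $\mathcal C$, the curve $M^{(\cdot)}$ is a bounded random element of $\mathcal C$, and $m\mapsto Y^{(\cdot,m)}$ is a bounded random element of $C([0,1],\mathcal B)$.

We call any joint law satisfying Assumptions 1 and 2 a *model*. Put $\gamma(m,t)=\mathbb E[Y^{(t,m)}]$. As shown after Lemma 1 in the Supplementary Material, $\gamma$ is the continuous version of $\mathbb E[Y\mid M=m,A=t]$. The mediation formula and its bias are
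$$\psi_F(a,a')=\int_0^1\gamma(m,a)\,\alpha(a',m)\,dm,\qquad \beta(a,a')=\psi_0(a,a')-\psi_F(a,a').$$
Since $\beta(t,t)=0$, the formula misses each natural effect by $|\beta(a,a')|$.

The observed law depends only on the law of $A$ and the marginal laws of $M^{(t)}$ and $Y^{(t,m)}$. Making the mediator process independent of the outcome process therefore preserves the observed law and sets $\beta$ to zero. Hence **$\psi_0(a,a')$ is identified if and only if $\beta(a,a')=0$ in every model.**

### 2.2 Absence of a Common Cause

Single-world exchangeability is normally defended by arguing that no unmeasured cause acts on both variables. To formalize this, suppose the potential variables are functions of finitely or countably many independent *causes* $U_1,U_2,\dots$. A cause *affects* a variable if replacing that cause by an independent copy changes the variable with positive probability.

**Assumption 3 (No Common Cause at Any Single Dose).** There is such a representation in which, for every $t$ and $m$, no cause affects both $M^{(t)}$ and $Y^{(t,m)}$.

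Assumption 3 implies Assumption 1.3. Like faithfulness (Spirtes et al., 1993), it also excludes independence that arises by cancellation.

It does allow cross-world confounders. With two doses it places no restriction on the joint law of $M^{(a')}$ and $Y^{(a,\cdot)}$: one cause can generate this pair while another generates $M^{(a)}$ and $Y^{(a',\cdot)}$. We impose Assumption 3 only where stated.

## 3 Continuous-Treatment Identification

Let $\mathcal B_j$ be the span of all products of $j$ elements of $\mathcal B$, and define $\mathcal C_n$ in the same way. A *relation* is a finite sum
$$R(t,t')=\sum_l b_l(t)\,c_l(t'),\qquad b_l\in\mathcal B_j,\quad c_l\in\mathcal C_n,$$
for some $j,n\ge1$, such that $R(t,t)=0$ for all $t\in\mathcal A$. A relation is *linear* if one can take $j=1$. It is *simple* if it equals $b(t)c(t')$ with $b\in\mathcal B$ and $c\in\mathcal C$.

**Theorem 1.** *Fix $a,a'\in\mathcal A$. In parts 1 and 2, suppose that at least one of $\mathcal B$ and $\mathcal C$ is finite dimensional.*

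1. *$\beta(a,a')=0$ in every model if and only if every linear relation vanishes at $(a,a')$.*
2. *$Y^{(a,m)}\perp M^{(a')}$ for all $m$ in every model if and only if every relation vanishes at $(a,a')$.*
3. *Among models satisfying Assumption 3, each of these two conclusions holds in every model if and only if every simple relation vanishes at $(a,a')$.*

Proofs are collected in the Supplementary Material. The proof of part 1 shows more: every linear relation is, up to a positive factor, the entire bias surface of some model.

The criteria are explicit when individuals share common shapes:
$$M^{(t)}=V_0+V_1c(t),\qquad Y^{(t,m)}=W_0(m)+W_1(m)\,b(t).\tag{1}$$
Here the coefficients $V_0,V_1$ and the functions $W_0,W_1$ vary across individuals. Their dependence is restricted only by Assumption 1.

**Corollary 1.** *Let $\mathcal A$ be an interval.*

1. *Under (1), with $b$ and $c$ continuous and nonconstant, the whole surface $\psi_0$ is identified if and only if there are no polynomials $P$ and $Q\neq0$ with $P(c)+b\,Q(c)\equiv0$. Cross-world exchangeability follows at all pairs if and only if no nonzero polynomial $P$ satisfies $P(b,c)\equiv0$.*
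2. *Under Assumption 3, cross-world exchangeability holds at all pairs if either $\mathcal B$ or $\mathcal C$ consists of real analytic functions.*

Part 1 requires infinitely many doses. If $\mathcal A$ is finite and $c$ is injective, then
$$R(t,t')=\{b(t)-b(a')\}\prod_{u\in\mathcal A\setminus\{a'\}}\{c(t')-c(u)\}$$
is a linear relation. Identification then fails whenever $b(a)\neq b(a')$.

**Remark on unknown shapes.** Under (1), $\mathbb E[M\mid A=t]$ is affine in $c(t)$, and $\gamma(m,t)$ is affine in $b(t)$. Suppose that, for some $m$, neither is constant in $t$. The first criterion then says that the outcome regression at that $m$ is not a rational function of the mean mediator response. This is a property of the observed law, and the shapes need not be modeled in order to estimate $\psi_F$. ⋄

## 4 Bias Analysis

Throughout this section $\mathcal A$ is an interval, and $\tilde Y(t,m)=Y^{(t,m)}-\gamma(m,t)$.

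### 4.1 Smooth Curves with No Common Cause

Take $\mathcal C=C^p(\mathcal A)$ and $\mathcal B=C^q(\mathcal A)$ with $p,q\ge1$. These classes contain functions with disjoint supports, so Theorem 1 rules out identification at every pair $a\neq a'$. Nevertheless, a cause must stop acting on the mediator before it starts acting on the outcome, and smoothness limits the bias it can create. Define
$$\sigma_M=\sup_t\operatorname{sd}\big(\partial_t^pM^{(t)}\big),\qquad \sigma_Y=\sup_t\Big(\mathbb E\big[\operatorname{Lip}\{\partial_t^q\tilde Y(t,\cdot)\}^2\big]\Big)^{1/2},$$
where $\operatorname{Lip}$ is the Lipschitz constant in $m$.

For $p=q=1$, $\sigma_M$ measures how much individuals differ in the slope of their mediator curve. Likewise, $\sigma_Y$ measures how much they differ in treatment–mediator interaction.

**Theorem 2.** *Under Assumptions 1–3, if $\sigma_Y<\infty$, then*
$$|\beta(a,a')|\le\frac{\sigma_M\sigma_Y}{(p+q)!}\,|a-a'|^{p+q}.\tag{2}$$
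*The factor $1/(p+q)!$ cannot be replaced by any number below $1/(p+q+1)!$. For $p=q=1$,*
$$|\beta(a,a')|\le\frac1\pi\,\sigma_M\sigma_Y\,(a-a')^2,\tag{3}$$
*and $1/\pi$ is the smallest possible constant.*

These bounds do not depend on the number of causes or their distributions.

By (3), $\psi_0$ and $\psi_F$ have the same first partial derivatives on the diagonal wherever those of $\psi_F$ exist. These derivatives are the local natural direct and indirect effects, and their integrals along the diagonal are the cumulative effects of Kawakami and Tian (2026). Both are therefore **point identified in the presence of cross-world confounders**.

Assumption 3 cannot simply be dropped. The function $t-t'$ is a linear relation, so without that assumption the bias can be proportional to $a-a'$, even when all curves are straight lines.

**Remark on inference.** The estimator of Xu et al. (2021) targets the covariate average of $\psi_F$. When Theorem 1 gives identification, it applies without modification. Under (3), any confidence interval for that average retains its coverage for the average of $\psi_0$ once each endpoint is moved outward by $\mathbb E[\sigma_M(X)\sigma_Y(X)](a-a')^2/\pi$. This is a one-parameter sensitivity analysis for cross-world confounding. ⋄

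### 4.2 Finitely Many Doses and Approximate Shapes

We now drop Assumption 3 and quantify Corollary 1.1, measuring dose on a scale on which the mediator is linear. Fix $s>0$ and let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $[0,1]$. For $0\le\epsilon\le1/2$, suppose that $Y^{(t,m)}$ is continuous in $(t,m)$ and that, for all $t$ and $m$,
$$M^{(t)}=V_0+V_1t,\qquad |Y^{(t,m)}-W_0(m)-W_1(m)b(t)|\le\epsilon,\qquad\|W_0\|_s,\|W_1\|_s\le1.\tag{4}$$

Let $\mathcal D$ consist of $a$, $a'$ and $K\ge1$ chosen doses, or let $\mathcal D=\mathcal A$ and $K=\infty$. Define $\mathcal E(\mathcal D,\epsilon)$ as the supremum of $|\beta(a,a')|$ over laws satisfying (4) and Assumption 1, with exchangeability required only for $t\in\mathcal D$.

**Theorem 3.** *Let $b$ be real analytic on $\mathcal A$ with $b(a)\ne b(a')$, and put $L=\min\{K,\log(1/\epsilon)\}$. There is a constant $C$, depending only on $b,\mathcal A,s,a,a'$, with the following properties.*

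1. *For every $\mathcal D$, we have $\mathcal E(\mathcal D,\epsilon)\ge C^{-1}L^{-s}$.*
2. *If $b$ is not rational, then $\mathcal E(\mathcal D,0)\le CK^{-s}$ for Lebesgue-almost every choice of the $K$ doses.*
3. *Suppose $\mathcal A\subset(0,\infty)$ and $b(t)=(t^\kappa-1)/\kappa$ with $|\kappa|<1$, where $\kappa=0$ means $b=\log$. If the $K$ doses are equally spaced across $\mathcal A$, or if $\mathcal D=\mathcal A$, then $\mathcal E(\mathcal D,\epsilon)\le CL^{-s}$.*

Thus the exact identification available with a continuum of doses is approached at rate $K^{-s}$, and no placement of the doses improves this rate. The lower bound is not specific to the mediation formula. By the argument in Section 2.1, every functional of the law observed in a trial with doses $\mathcal D$ has worst-case error at least $\mathcal E(\mathcal D,\epsilon)/2$.

Theorem 3 also shows that identification through analytic shapes alone is fragile. Even with every dose available, a shape error of size $\epsilon$ can cause a bias of order $\{\log(1/\epsilon)\}^{-s}$.

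## 5 Examples

Let $\mathcal A=[1,2]$. None of these examples uses Assumption 3.

**A linear mediator.** For (1) with $c(t)=t$, Corollary 1 gives the following classification.

| Outcome shape $b(t)$ | Mediation formula | Cross-world exchangeability |
|---|---|---|
| $\log t$ or $e^{-t}$ | Guaranteed | Guaranteed |
| $\sqrt t$ | Guaranteed | Can fail |
| $t$, $t^2$ or $t/(1+t)$ | Can fail | Can fail |

**A nonparametric outcome.** Let $\mathcal C=\operatorname{span}\{1,\log t\}$. Let $\mathcal B$ consist of the functions that extend continuously to the disc $|z|\le3$ and holomorphically to its interior. On the diagonal, a relation gives $\sum_l b_l(t)(\log t)^l=0$. Continuing around the origin replaces $\log t$ by $\log t+2\pi ik$ for any integer $k$. A polynomial with infinitely many roots is zero, so every $b_l$ vanishes. Cross-world exchangeability therefore holds at all pairs.

**A nonparametric mediator.** Let $\mathcal C=C^1(\mathcal A)$ and $\mathcal B=\operatorname{span}\{1,(t-t_0)_+\}$, so that the direct effect begins at an interior threshold $t_0$. A linear relation has the form $c_0(t')+(t-t_0)_+c_1(t')$, with $c_0(t)=-(t-t_0)_+c_1(t)$. Differentiability of $c_0$ forces $c_0(t_0)=c_1(t_0)=0$. Hence $\psi_0(a,t_0)$ is identified for every $a$. The mechanism resembles that of a regression kink design (Card et al., 2015).

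## 6 Discussion

The cross-world assumption has a different status for continuous and binary treatments. The table compares what the same conditions deliver in the two settings.

| Condition added to Assumption 1 | Two doses | An interval of doses |
|---|---|---|
| Common shapes (1) | No restriction | Identification unless $b$ is rational in $c$ |
| No common cause, analytic curves | No restriction on the law of $(M^{(a')},Y^{(a,\cdot)})$ | Cross-world exchangeability holds |
| No common cause, smooth curves | No local effects are defined | Local and cumulative effects are identified |

These results replace one untestable condition with others. Assumption 2 concerns individual curves, and Assumption 3 is stronger than probabilistic independence. Theorems 2 and 3 indicate which route is more reliable. Absence of a common cause gives a bound that needs only smoothness, whereas an argument from functional form can be very sensitive to misspecification.

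We have assumed bounded variables and continuous individual curves, which excludes mediators that jump between discrete values. We have not treated confounders that are themselves affected by treatment. The optimal constant in (2) for $(p,q)\neq(1,1)$ remains open.

## References

Andrews, R. M. and Didelez, V. (2021). Insights into the cross-world independence assumption of causal mediation analysis. *Epidemiology*, 32.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20.

Card, D., Lee, D. S., Pei, Z., and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica*, 83.

Cuesta-Albertos, J. A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

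Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9.

Gonchar, A. A. and López Lagomasino, G. (1978). On Markov's theorem for multipoint Padé approximants. *Mathematics of the USSR-Sbornik*, 34.

Kawakami, Y. and Tian, J. (2026). Cumulative natural direct and indirect effects for causal mediation analysis. arXiv:2606.22165.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal*, 42.

Miles, C., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference*, 5.

Nabi, R. and Benkeser, D. (2026). Formulating cross-world mediation estimands through single-world mixtures. arXiv:2609.27075.

Pearl, J. (2001). Direct and indirect effects. In *Uncertainty in Artificial Intelligence*.

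Petersen, M. L., Sinisi, S. E., and van der Laan, M. J. (2006). Estimation of direct causal effects. *Epidemiology*, 17.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 3.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Singh, R., Xu, L., and Gretton, A. (2021). Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Xu, Y., Sani, N., Shpitser, I., and Ghassami, A. (2021). Multiply robust causal mediation analysis with continuous treatments. arXiv:2105.09254, revised 2026.

---

# Supplementary Material

Section S1 contains two preliminary lemmas, and Sections S2–S5 prove the results of the main text. We use throughout the identity
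$$\beta(a,a')=\mathbb E\big[\tilde Y(a,M^{(a')})\big].$$
The Fourier transform of a measure $\mu$ is $\hat\mu(\xi)=\int e^{i\xi^\top v}\,d\mu(v)$.

## S1 Preliminary Lemmas

**Lemma 1.** *Let $G$ be a bounded random element of $C[0,1]$ and let $Z$ be a random variable in $[0,1]$. If $\mathbb E[G(m)Z^n]=0$ for all $m$ and all integers $n\ge0$, then $\mathbb E[G(Z)]=0$.*

*Proof.* The Bernstein polynomials $\sum_{i=0}^nG(i/n)\binom ni Z^i(1-Z)^{n-i}$ have mean zero. They are uniformly bounded and converge to $G(Z)$. ∎

For bounded continuous $g$, apply the lemma with $G(m)=g(m,Y^{(t,m)})-\mathbb E[g(m,Y^{(t,m)})]$ and $Z=M^{(t)}$. Single-world exchangeability gives
$$\mathbb E\big[g(M^{(t)},Y^{(t,M^{(t)})})\big]=\int\mathbb E[g(m,Y^{(t,m)})]\,\alpha(t,m)\,dm.$$
Together with consistency and randomization, this proves the statements about $\gamma$ and the observed law in Section 2.1.

We next recall the Hoeffding decomposition (Efron and Stein, 1981), which extends to countably many causes by martingale convergence. Every square-integrable function $Z$ of the causes is a sum $\sum_SZ_S$ of orthogonal projections, indexed by finite sets $S$ of causes. Let $Z^{[i]}$ denote $Z$ with $U_i$ resampled. Then
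$$\mathbb E[Z\mid U_i,\ i\in J]=\sum_{S\subset J}Z_S,\qquad\mathbb E\big[(Z-Z^{[i]})^2\big]=2\sum_{S\ni i}\|Z_S\|_2^2.\tag{5}$$
Thus $Z_S=0$ unless every cause in $S$ affects $Z$, and $Z$ is a function of the causes that affect it. Variables affected by disjoint sets of causes are independent.

**Lemma 2.** *Suppose Assumptions 2 and 3 hold. Let $\ell$ and $\ell'$ be continuous linear functionals on $\mathcal B$ and $\mathcal C$. If some cause affects both $\ell(Y^{(\cdot,m)})$ and $\ell'(M^{(\cdot)})$, then there are $b\in\mathcal B$ and $c\in\mathcal C$ with $bc\equiv0$ and $\ell(b)\ell'(c)\ne0$.*

*Proof.* Let $\delta Y\in\mathcal B$ and $\delta M\in\mathcal C$ be the changes in the two curves when this cause is resampled. By separability, each lies almost surely in the support of its law. We can therefore choose $b$ and $c$ in these supports with $\ell(b)\neq0$ and $\ell'(c)\ne0$.

For each $t$, Assumption 3 gives either $\delta Y(t)=0$ almost surely or $\delta M(t)=0$ almost surely. Evaluation at $t$ is continuous, so $b(t)=0$ or $c(t)=0$. ∎

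## S2 Proof of Theorem 1

**Sufficiency in parts 1 and 2.** Fix $m$ and $j,n\ge1$, and set
$$R(t,t')=\operatorname{cov}\big\{(Y^{(t,m)})^j,(M^{(t')})^n\big\}.$$
Suppose that $\mathcal B$ is finite dimensional. In a basis of $\mathcal B_j$, write $(Y^{(\cdot,m)})^j=\sum_lZ_lb_l$ with bounded random coefficients. Then $R(t,t')=\sum_lb_l(t)c_l(t')$, where
$$c_l=\mathbb E\big[(Z_l-\mathbb EZ_l)(M^{(\cdot)})^n\big].$$
This Bochner integral lies in $\mathcal C_n$, which is either finite dimensional or equal to $\mathcal C$. If instead $\mathcal C$ is finite dimensional, exchange the roles of the two classes.

By single-world exchangeability, $R(t,t)=0$. Hence $R$ is a relation, and it is linear when $j=1$.

If all linear relations vanish at $(a,a')$, then $\mathbb E[\tilde Y(a,m)(M^{(a')})^n]=0$ for all $m$ and $n$. Lemma 1 gives $\beta(a,a')=0$. If all relations vanish there, then all mixed moments of the bounded variables $Y^{(a,m)}$ and $M^{(a')}$ factor, so the variables are independent.

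**Necessity in parts 1 and 2.** Let $R$ be a relation with indices $j,n$. Write
$$R(t,t')=P(\mathbf b(t),\mathbf c(t')),$$
where $\mathbf b$ and $\mathbf c$ are finite vectors of elements of $\mathcal B$ and $\mathcal C$, and the first entry of $\mathbf c$ is $1$. The polynomial $P$ is homogeneous of degree $j$ in its first argument and of degree $n$ in its second.

Choose a ball around $(1/2,0,\dots,0)$ on which $v^\top\mathbf c(t)\in[0,1]$ for all $t$. Let $F$ be the equal mixture of the uniform law on this ball and the uniform law on the segment $[0,1]\times\{0\}$. Let $\rho$ be a uniform density on a cube of the same dimension as $\mathbf b$. Let $f_0$ and $\rho_0$ be smooth densities supported inside the ball and the cube.

For small $\eta>0$,
$$\rho(w)\,dw\,F(dv)+\eta(-1)^{j+n}P(\partial_w,\partial_v)\{\rho_0(w)f_0(v)\}\,dw\,dv$$
is nonnegative and has mass one. Let $(W,V)$ have this law, and put
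$$M^{(t)}=V^\top\mathbf c(t),\qquad Y^{(t,m)}=m^n\,W^\top\mathbf b(t).$$
The characteristic function of $(W^\top\mathbf b(t),M^{(t')})$ at $(y,z)$ is
$$\hat\rho(y\mathbf b(t))\,\hat F(z\mathbf c(t'))+\eta\,(iy)^j(iz)^n\,R(t,t')\,\hat\rho_0(y\mathbf b(t))\,\hat f_0(z\mathbf c(t')).$$
The second term vanishes when $t=t'$, which gives single-world exchangeability. It also vanishes when $y=0$ or $z=0$, so the marginals are unchanged. In particular, $M^{(t)}$ has density at least $1/2$ on $[0,1]$.

Reading off the coefficient of $(iy)^j(iz)^n$ gives
$$\operatorname{cov}\big\{(W^\top\mathbf b(t))^j,(M^{(t')})^n\big\}=\eta\,j!\,n!\,R(t,t').$$
Hence $Y^{(a,1)}$ and $M^{(a')}$ are dependent whenever $R(a,a')\ne0$. For $j=1$, the left side equals $\beta(t,t')$.

**Part 3.** Suppose every simple relation vanishes at $(a,a')$. Apply Lemma 2 to evaluation at $a$ and at $a'$. No cause affects both $Y^{(a,m)}$ and $M^{(a')}$, so they are independent by (5). Lemma 1 then gives $\beta(a,a')=0$.

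For the converse we use a construction that is also needed in Section S4. Let $U_0$ be uniform on $[0,1]$, and let $\chi\in C_c^\infty(0,1)$ be nonzero with $0\le\chi\le1$. Given bounded mean-zero processes $G$ and $Z$ that are jointly independent of $U_0$, set
$$M^{(t)}=U_0+\eta\,\chi(U_0)G(t),\qquad Y^{(t,m)}=mZ(t).\tag{6}$$
For small $\eta>0$, the map $u\mapsto u+\eta\chi(u)G(t)$ is a diffeomorphism of $[0,1]$, so positivity holds. Moreover,
$$\beta(a,a')=\eta\,\mathbb E[\chi(U_0)]\,\mathbb E[Z(a)G(a')].\tag{7}$$

Given a simple relation $b(t)c(t')$, take $Z=U_1b$ and $G=U_1c$, where $U_1$ is a uniform random sign. Assumption 3 holds because $bc\equiv0$. By (7), the bias is nonzero whenever $b(a)c(a')\ne0$, and then cross-world exchangeability fails as well. ∎

## S3 Proof of Corollary 1

Under (1), a linear relation has the form $P(c(t'))+b(t)Q(c(t'))$ with $P(c)+bQ(c)\equiv0$. It therefore equals $Q(c(t'))\{b(t)-b(t')\}$. The ranges of $b$ and $c$ are nondegenerate intervals, so this vanishes identically if and only if $Q=0$.

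A general relation has the form $P(b(t),c(t'))$ with $P(b,c)\equiv0$. It vanishes identically if and only if $P=0$. Part 1 now follows from Theorem 1.

For part 2, a nonzero analytic function is nonzero on a dense set. If its product with a continuous function vanishes identically, the continuous function is zero. Hence every simple relation is zero. ∎

## S4 Proof of Theorem 2

The case $a=a'$ is trivial. After an affine change of dose we may take $a'=0$ and $a=1$. This multiplies $\sigma_M\sigma_Y$ by $|a-a'|^{p+q}$.

**Derivatives at one dose have no common cause.** We claim that no cause affects both $\partial_t^iM^{(t)}$ and $\partial_t^jY^{(t,m)}$ at the same dose $t$, for $0\le i\le p$ and $0\le j\le q$.

Otherwise Lemma 2 gives $b\in C^q$ and $c\in C^p$ with $bc\equiv0$ and $b^{(j)}(t)c^{(i)}(t)\ne0$. By Taylor's theorem, both functions are nonzero on a punctured neighborhood of $t$. This is a contradiction.

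**Reduction to the mediator.** Expand $\tilde Y(1,m)$ around dose $0$ and substitute $m=M^{(0)}$. By the claim and Lemma 1, the terms of order below $q$ have mean zero. Thus
$$\beta(1,0)=\int_0^1\frac{(1-t)^{q-1}}{(q-1)!}\,\mathbb E\big[\partial_t^q\tilde Y(t,M^{(0)})\big]\,dt.$$

Let $J_t$ be the set of causes that affect $\partial_t^qY^{(t,m)}$ for some $m$, and put
$$\bar M_t=\mathbb E[M^{(0)}\mid U_i,\ i\notin J_t]\in[0,1].$$
This variable is independent of each $\partial_t^q\tilde Y(t,m)$, so $\mathbb E[\partial_t^q\tilde Y(t,\bar M_t)]=0$ by Lemma 1. Subtracting this term and applying the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[\partial_t^q\tilde Y(t,M^{(0)})]\big|\le\sigma_Y\|M^{(0)}-\bar M_t\|_2.$$

For nonempty $S$, let $M_S(t)$ be the Hoeffding component of $M^{(t)}$. It is a $C^p$ curve in $L^2$, and
$$\sum_{S\ne\emptyset}\|\partial^pM_S(t)\|_2^2\le\sigma_M^2.\tag{8}$$
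Let $\tau_S$ be the first point of $[0,1]$ at which $M_S$ and its first $p-1$ derivatives all vanish, with $\tau_S=\infty$ if there is none. If $S$ meets $J_t$, the claim and (5) imply $\tau_S\le t$. Hence
$$\|M^{(0)}-\bar M_t\|_2^2=\sum_{S\cap J_t\ne\emptyset}\|M_S(0)\|_2^2\le H(t):=\sum_{S:\,\tau_S\le t}\|M_S(0)\|_2^2.$$
We have shown that
$$|\beta(1,0)|\le\sigma_Y\int_0^1\frac{(1-t)^{q-1}}{(q-1)!}\sqrt{H(t)}\,dt.\tag{9}$$

**Proof of (2).** For $\tau_S\le1$, Taylor's formula at $\tau_S$ gives
$$\|M_S(0)\|_2\le\int_0^{\tau_S}\frac{u^{p-1}}{(p-1)!}\,\|\partial^pM_S(u)\|_2\,du.\tag{10}$$
Minkowski's inequality and (8) yield $\sqrt{H(t)}\le\sigma_Mt^p/p!$. Substituting in (9) and evaluating the beta integral proves (2).

**Proof of (3).** Let $p=q=1$ and define
$$e_S=\int_0^1\cos^2(\pi u/2)\,\|\partial M_S(u)\|_2^2\,du.$$
By (8), $\sum_Se_S\le\sigma_M^2/2$. For $0<\tau_S<1$, the Cauchy–Schwarz inequality in (10) gives
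$$\|M_S(0)\|_2^2\le e_S\int_0^{\tau_S}\sec^2(\pi u/2)\,du=\frac2\pi\tan(\pi\tau_S/2)\,e_S.$$
Components with $\tau_S=0$ vanish at $0$, and those with $\tau_S\ge1$ do not contribute to integrals of $H$ over $[0,1]$. Therefore
$$\int_0^1\frac{H(t)}{\sin^2(\pi t/2)}\,dt=\sum_{0<\tau_S<1}\|M_S(0)\|_2^2\,\frac2\pi\cot(\pi\tau_S/2)\le\frac4{\pi^2}\sum_Se_S\le\frac{2\sigma_M^2}{\pi^2}.$$
Since $\int_0^1\sin^2(\pi t/2)\,dt=1/2$, a second application of Cauchy–Schwarz gives $\int_0^1\sqrt H\le\sigma_M/\pi$. Together with (9), this proves (3).

**Optimality of $1/\pi$.** Let $\tau_i=i/n$, and let $U_1,\dots,U_{n-1}$ be independent uniform signs. Define positive numbers $g_i$ and $z_i$ by
$$g_i^2=\cos^4\frac{\pi\tau_i}2-\cos^4\frac{\pi\tau_{i+1}}2,\qquad z_i^2=\sin^4\frac{\pi\tau_i}2-\sin^4\frac{\pi\tau_{i-1}}2.$$
On $[0,1]$, set
$$G(t)=\sum_ig_iU_i\int_t^1\frac{1\{u<\tau_i\}}{\cos^2(\pi u/2)}\,du,\qquad Z(t)=\sum_iz_iU_i\int_0^t\frac{1\{u>\tau_i\}}{\sin^2(\pi u/2)}\,du.$$
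Cause $i$ affects $G(t)$ only for $t<\tau_i$, and it affects $Z(t)$ only for $t>\tau_i$. The sums of the $g_i^2$ and $z_i^2$ telescope, so $G'$ and $Z'$ have variance at most one. As $n\to\infty$,
$$\mathbb E[Z(1)G(0)]=\frac4{\pi^2}\sum_ig_iz_i\longrightarrow\frac4{\pi^2}\int_0^12\pi\sin^2\frac{\pi u}2\cos^2\frac{\pi u}2\,du=\frac1\pi.$$

To obtain $C^1$ curves, approximate each indicator from below by a nonnegative continuous function, and extend the curves linearly outside $[0,1]$. This preserves Assumption 3 and both variance bounds. In model (6) we then have $\sigma_M\le\eta$ and $\sigma_Y\le1$. Taking $\mathbb E[\chi(U_0)]$ close to one in (7) shows that no constant below $1/\pi$ is valid.

**The lower bound for general $p,q$.** Put $\tau=p/(p+q)$ and take
$$G(t)=U_1(\tau-t)_+^p/p!,\qquad Z(t)=U_1(t-\tau)_+^q/q!,$$
smoothing the top derivatives in the same way. Before smoothing,
$$\mathbb E[Z(1)G(0)]=\frac1{(p+q)!}\binom{p+q}p\tau^p(1-\tau)^q\ge\frac1{(p+q+1)!},$$
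because $p$ is a mode of the binomial distribution with parameters $p+q$ and $\tau$. The conclusion again follows from (7). ∎

## S5 Proof of Theorem 3

Constants $C$ may change from line to line. They do not depend on $n$, $K$, $\epsilon$ or $\mathcal D$. We use three standard facts from approximation theory (DeVore and Lorentz, 1993).

- **(F1)** For $n\ge1$ there is a linear map $T_n$ from $C[0,1]$ to the polynomials of degree at most $n$ such that $\|T_ng\|_\infty\le3\|g\|_\infty$ and $\|g-T_ng\|_\infty\le Cn^{-s}\|g\|_s$. One can take de la Vallée Poussin means of the Chebyshev expansion and apply Jackson's theorem.
- **(F2)** On polynomials of degree at most $n$, where $n\ge1$, the supremum and $L^2$ norms over any two fixed nondegenerate compact intervals differ by a factor of at most $C^n$.
- **(F3)** If $b$ is real analytic on $\mathcal A$, there is a closed elliptical region $\Omega\subset\mathbb C$ containing $\mathcal A$ in its interior such that $b$ is holomorphic near $\Omega$. On $\Omega$, its Chebyshev partial sum of degree $N$ has error at most $C\theta^N$, for some $\theta<1$.

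**Reduction for parts 2 and 3.** Put $\tilde W_l=W_l-\mathbb EW_l$ and
$$r_l(t)=\mathbb E\big[(T_n\tilde W_l)(M^{(t)})\big],\qquad l=0,1.$$
Since $M^{(t)}$ is linear in $t$, each $r_l$ is a polynomial of degree at most $n$. By (4) and (F1),
$$|\beta(a,a')|\le|r_0(a')+b(a)r_1(a')|+Cn^{-s}+2\epsilon.\tag{11}$$

Each coefficient of the polynomial $T_n\tilde Y(t,\cdot)$ is an integral of $\tilde Y(t,\cdot)$ against a nonrandom signed measure. For $t\in\mathcal D$, single-world exchangeability therefore gives $\mathbb E[\{T_n\tilde Y(t,\cdot)\}(M^{(t)})]=0$. Since $|\tilde Y-\tilde W_0-b\tilde W_1|\le2\epsilon$, it follows that
$$|r_0(t)+b(t)r_1(t)|\le6\epsilon\qquad(t\in\mathcal D).\tag{12}$$
The bias is bounded by a constant, so in parts 2 and 3 we may assume that $L$ is large.

**Part 2.** Take $n=\lfloor K/2\rfloor-1$. If $b$ is not rational, the $2n+2$ functions $t^i$ and $t^ib(t)$, $0\le i\le n$, are linearly independent. Their evaluation determinant at $2n+2$ points is then an analytic function of those points that is not identically zero. It is therefore nonzero almost everywhere.

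For such doses and $\epsilon=0$, (12) forces $r_0=r_1=0$. The bound follows from (11).

**Part 3.** Let $\|\cdot\|$ be the supremum norm on $\mathcal A$, and suppose $2n+2\le K$. We can select $t_0<\dots<t_{2n+1}$ in $\mathcal D$ with gaps at least $g=|\mathcal A|/(4n+2)$.

Let $\Lambda f=\sum_i\lambda_if(t_i)$ be the divided difference at these points, where $\lambda_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. It annihilates polynomials of degree at most $2n$, and
$$\sum_i|\lambda_i|\le\sum_{i=0}^{2n+1}\frac{g^{-(2n+1)}}{i!\,(2n+1-i)!}=\frac{(2/g)^{2n+1}}{(2n+1)!}\le C^n.\tag{13}$$

Differentiating in $t$ and comparing values at $t=1$ shows that, for some $C_\kappa>0$,
$$b(t)=C_\kappa\int_0^\infty\Big(\frac1{1+x}-\frac1{t+x}\Big)x^\kappa\,dx.$$
The function $\{r_1(t)^2-r_1(-x)^2\}/(t+x)$ is a polynomial in $t$ of degree below $2n$. Also $\Lambda\{(t+x)^{-1}\}=-\prod_i(t_i+x)^{-1}$. Hence
$$\Lambda\{r_1(r_0+br_1)\}=C_\kappa\int_0^\infty\frac{r_1(-x)^2}{\prod_i(t_i+x)}\,x^\kappa\,dx.$$

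By (12) and (13), the left side is at most $C^n\epsilon\|r_1\|$. Restricting the integral to $[1,2]$ and using (F2), the right side is at least $C^{-n}\|r_1\|^2$. Thus $\|r_1\|\le C^n\epsilon$.

By (12), we then have $|r_0(t_i)|\le C^n\epsilon$ for every $i$. Lagrange interpolation and (13) give $\|r_0\|\le C^n\epsilon$. Now (11) yields
$$|\beta(a,a')|\le Cn^{-s}+C^n\epsilon.$$
Choose $n=\lfloor c_0L\rfloor$, with the constant $c_0\le1/4$ small enough that $C^n\epsilon\le\sqrt\epsilon$. This gives the stated bound. If $L=\infty$, let $n\to\infty$ instead.

**Part 1.** We replace $b$ by a polynomial and construct a model in which that polynomial shape hides a large bias.

*Step 1: a polynomial substitute for $b$.* Let $\mathcal D_0\subset\mathcal A$ be a finite set containing $a$ and $a'$, and let $0<\delta\le1$. Let $e$ be the error of the Chebyshev partial sum of degree $N$ in (F3).

By Newton's interpolation formula and Cauchy's formula for divided differences, the polynomial interpolating $e$ on $\mathcal D_0$ is bounded on $\Omega$ by $C^{|\mathcal D_0|}\theta^N$. Add this polynomial to the partial sum. For some $N$ with $|\mathcal D_0|\le N\le C\{|\mathcal D_0|+\log(1/\delta)\}$, we obtain a real polynomial $b_N$ of degree at most $N$ such that
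$$b_N=b\ \text{ on }\mathcal D_0,\qquad\sup_\Omega|b_N-b|\le\delta.$$
Write $b_N(t)=\sum_{j=0}^Nd_j(t-a')^j$. Let $B=1+\sup_\Omega|b|$, and let $r$ be the distance from $\mathcal A$ to $\partial\Omega$. Cauchy's estimate gives $|d_j|\le Br^{-j}$.

*Step 2: two signed measures whose projections cancel.* Put
$$h_1=\frac1{4(N+1)\max(1,|\mathcal A|)},\qquad h_0=h_1\min(1,r/2).$$
Let $\mathsf u_h$ be the uniform law on $[0,h]$. Let $\mathsf d_h$ be the signed measure with mass $1/2$ at $h$ and mass $-1/2$ at $0$, so that $\hat{\mathsf d}_h(\xi)=(ih\xi/2)\,\hat{\mathsf u}_h(\xi)$. For $0\le j\le N$, define a signed measure on $\mathbb R^2$ by
$$\nu_j=\big(\mathsf d_{h_0}^{*(N-j)}*\mathsf u_{h_0}^{*(j+1)}\big)\otimes\big(\mathsf d_{h_1}^{*j}*\mathsf u_{h_1}^{*(N+1-j)}\big).$$
Each $\nu_j$ is absolutely continuous, has mass zero, and has total variation at most one. On its support, $|v_0+v_1(t-a')|\le1/2$ for all $t\in\mathcal A$. Moreover,
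$$\hat\nu_j(z,zu)=(h_1u/h_0)^j\,\hat\nu_0(z,zu).$$

Set $\mu_1=\nu_0$ and $\mu_0=-\sum_jd_j(h_0/h_1)^j\nu_j$. The total variation of $\mu_0$ is at most $2B$, and
$$(\hat\mu_0+b_N(t)\hat\mu_1)\big(z,z(t-a')\big)=0\qquad\text{for all }z,t.\tag{14}$$

*Step 3: the joint law.* Let $F$ be the equal mixture of the normalized measure $|\mu_0|+|\mu_1|$ and the uniform law on $[-1/2,1/2]\times\{0\}$. Let $\rho$ be the uniform density on $[-1,1]^2$, and fix a smooth density $\rho_0$ supported inside this square.

There is an $\eta>0$, depending only on $B$ and $\rho_0$, for which
$$F(dv)\,\rho(w)\,dw-\eta\sum_{l=0}^1\mu_l(dv)\,\partial_{w_l}\rho_0(w)\,dw$$
is a probability law. Let $(V,Z)$ have this law, and put $M^{(t)}=\tfrac12+V_0+V_1(t-a')$. This mediator is linear in $t$, lies in $[0,1]$, and has density at least $1/2$ there.

The characteristic function of $(V,Z)$ is
$$\hat F(\xi)\hat\rho(\omega)+i\eta\,\hat\rho_0(\omega)\{\omega_0\hat\mu_0(\xi)+\omega_1\hat\mu_1(\xi)\}.$$
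By (14), $Z_0+b_N(t)Z_1$ is therefore independent of $M^{(t)}$ for every $t$. Integration by parts gives $\mathbb E[Z_lg(V)]=\eta\int g\,d\mu_l$ for bounded measurable $g$. In particular, $\mathbb EZ_l=0$.

*Step 4: the outcome.* Let $\phi(m)=c_sh_0^s\sin\{\pi(m-\tfrac12)/h_0\}$, where $c_s>0$ depends only on $s$ and ensures $\|\phi\|_s\le1$. Put $W_l(m)=Z_l\phi(m)$. There are two cases.

- If $K\le\log(1/\epsilon)$ and $K<\infty$, use Step 1 with $\mathcal D_0=\mathcal D$ and $\delta=1$. Set $Y^{(t,m)}=W_0(m)+W_1(m)b(t)$.
- If $K>\log(1/\epsilon)$, use Step 1 with $\mathcal D_0=\{a,a'\}$ and $\delta=\epsilon$. Set $Y^{(t,m)}=W_0(m)+W_1(m)b_N(t)$.

When $L=\infty$ there is nothing to prove. In both cases above, (4) holds, single-world exchangeability holds on $\mathcal D$, and $N\le CL$.

By (14) at $t=a'$, the first marginal of $\mu_0$ is $-b(a')$ times that of $\mu_1$. Hence
$$\beta(a,a')=\eta\{b(a)-b(a')\}\int\phi(\tfrac12+v_0)\,d\mu_1(v).$$
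The first marginal of $\mu_1$ spreads mass $(-1)^{N-i}2^{-N}\binom Ni$ uniformly over $[ih_0,(i+1)h_0]$, for $0\le i\le N$. The average of $\sin(\pi v_0/h_0)$ over this interval is $2(-1)^i/\pi$. Therefore
$$|\beta(a,a')|=\frac{2\eta c_s}\pi\,|b(a)-b(a')|\,h_0^s\ge C^{-1}L^{-s}.\qquad∎$$
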